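# The price of Wasserstein alignment: convex rewards, base laws, and volume expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein alignment moves each sample of a pre-trained model toward higher reward, at a quadratic cost. Moitra, Risteski and Rohatgi solve this problem to accuracy $\epsilon$ for rank-$k$ rewards using about $\epsilon^{-2k}$ reward queries. They also show that convex rewards are hard when the base law is a point mass. We determine how far their algorithm can be improved for convex rewards, for every base law $P$. Let $\mathcal E(P)$ be the largest factor by which a map $y\mapsto y+\nabla\varphi(y)$, with $\varphi$ convex and Lipschitz, can expand volume on a non-negligible part of $P$. Up to polynomial changes in the accuracy, about $\sqrt{\mathcal E(P)}$ queries are necessary and sufficient, and the running time can be made polynomial in $\mathcal E(P)$. For a Gaussian base of variance $\sigma^2$, an $L$-Lipschitz reward and penalty $\lambda$, the query complexity is $\exp((1+o(1))L\sqrt k/(4\lambda\sigma))$. This many queries also suffice for any base law that carries Gaussian noise of that variance. For the uniform law on a cube, the complexity is $\exp(\Theta(k^{2/3}))$.

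## 1 Introduction

Given a base law $P$ and a reward $\mathbf r$, Wasserstein alignment asks for a sample from a law $Q$ that nearly maximizes
$$\mathbb E_Q[\mathbf r]-\lambda \mathsf W_2^2(Q,P).$$
Moitra, Risteski and Rohatgi [MRR26b] reduce this task to one primitive: draw $y\sim P$ and maximize $\mathbf r(x)-\lambda\|x-y\|^2$ over $x$. Concave rewards make the primitive easy. For a Lipschitz reward $\mathbf r(x)=f(Ax)$ of rank $k$, their Theorem 4.4 searches a grid of $(1+O(\epsilon^{-2}))^k$ points. Their Lemma 4.1 shows that convex rewards of high rank are NP-hard when $P=\delta_0$ and the domain is a cube.

Neither result takes advantage of the randomness of $y$. A point mass turns alignment into a single worst-case optimization problem. The output of a diffusion model is spread out, so an aligner only has to succeed at a typical $y$, and it is judged only by the law it produces. Convex rewards could therefore be much easier for realistic base laws.

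We show that they are easier, but that they remain superpolynomially hard even for a Gaussian. Both facts come from one geometric quantity, the *volume expansion* $\mathcal E(P)$ of Definition 2.2.

- **Lower bounds using raised tangent planes.** For every base law, alignment to convex rewards needs about $\sqrt{\mathcal E(P)}$ queries, even if $P$ is known exactly (Theorem 3.1). The hard reward is a known convex function with a few randomly chosen tangent planes raised slightly. For a standard Gaussian this gives an $e^{\Omega(\sqrt k)}$ bound already at constant accuracy (Theorem 3.2).

- **Matching algorithms using soft proximal maps.** For every base law, $\mathcal E(P)^{1/2+o(1)}\operatorname{poly}(k/\epsilon)$ reward values suffice. A second algorithm, which uses subgradients, runs in time polynomial in $\mathcal E(P)$ (Theorem 4.1). Each needs a single sample from $P$.

In the units of Section 2, these results give the following rates. Corollary 4.5 specifies the ranges of accuracy.

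| Base law | Queries for convex rewards |
|---|---|
| Standard Gaussian | $\exp((\frac12+o(1))\sqrt k)$ |
| Uniform on $[-1,1]^k$ | $\exp(\Theta(k^{2/3}))$ |
| Uniform on a ball of radius $R$ | $(1+1/R)^{(1/2+o(1))k}$ |
| Worst case | $\epsilon^{-(1/2+o(1))k}$ |

Convexity is essential to the first three rows. General Lipschitz rewards need $(\Omega(1/\epsilon))^{k/2}$ queries for every base law (Proposition 3.5).

The first row also gives a contrast opposite to the one in [MRR26b], where concave rewards are easy for Wasserstein alignment and hard for KL alignment. For a Gaussian base and a Lipschitz reward, the KL-aligned law can be sampled with a number of queries independent of the dimension [DF26]. Wasserstein alignment in the same setting needs $e^{\Omega(\sqrt k)}$.

### 1.1 Related work

The problem and the notion of $\epsilon$-optimality come from [MRR26b], which is the closest earlier work. That paper builds on the analysis of quadratic KL tilts in [MRR26a]. Lower bounds for diffusion sampling, such as [XP26], count score queries. We count reward queries, and our lower bounds allow unlimited access to the scores.

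The pointwise form of the objective is standard in distributionally robust optimization [BM19, GK23]. When the reward is smooth and $\lambda$ is large, the pointwise problem is concave [SND18]. We assume neither condition. Hiding an improvement where queries are unlikely to land is a classical method [NY83], and Brieden et al. [BGK+01] use it for the radii of convex bodies. The worst-case rate $\epsilon^{-k/2}$ is the familiar rate of polyhedral approximation [Dud74]. Our contribution is the dependence on the base law. Kelner and Nikolova [KN07] give a smoothed analysis of low-rank quasi-concave minimization in a different perturbation model. An exponent of about $\sqrt k$ also arises in learning convex sets under a Gaussian [KOS08].

Soft proximal maps appear in [LXR20, OHF23]. Chatterjee and Diaconis [CD18] showed that importance sampling needs about $e^{\mathrm{KL}}$ samples when the log-likelihood ratio concentrates. Our use of Ehrhard's inequality to bound the lower tail of a convex function follows Paouris and Valettas [PV18]. The change of variables in Appendix C is the one behind the Alexandrov–Bakelman–Pucci estimate.

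## 2 Preliminaries

### 2.1 General preliminaries

**Notation.** We write $B(R)$ for the Euclidean ball of radius $R$ about the origin in $\mathbb R^k$, $\omega_k$ for the volume of $B(1)$, and $Z$ for a standard Gaussian vector. Matrix norms are operator norms. Base laws have finite second moments. All implied constants are absolute unless a parameter is declared fixed.

**Normalization.** Let $\mathbf r(x)=f(Ax)$ be $L$-Lipschitz on $\mathbb R^d$. After a singular value decomposition, we may assume that $A$ has $k$ orthonormal rows. Movement in $\ker A$ adds cost and earns no reward, so the problem is equivalent to its image under $A$. From now on $P$ denotes the image of the base law in $\mathbb R^k$.

We measure lengths in units of $L/(2\lambda)$ and rewards in units of $L^2/(2\lambda)$. Then $f:\mathbb R^k\to\mathbb R$ is 1-Lipschitz, and the objective is
$$\mathbb E_Q[f]-\tfrac12\mathsf W_2^2(Q,P).$$
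A law is *$\epsilon$-optimal* if its objective is within $\epsilon$ of the supremum.

**The proximal problem.** Define
$$F_y(x):=f(x)-\tfrac12\|x-y\|^2,\qquad M(y):=\max_xF_y(x).$$
Every maximizer lies within distance 1 of $y$. The function $M$ is 1-Lipschitz and satisfies $f\le M\le f+\frac12$. As in [MRR26b, Theorem 4.1], the optimal objective is $\mathbb E_P[M]$. Hence the suboptimality of $Q$ equals
$$\min\ \mathbb E\,[M(Y)-F_Y(X)],\tag{1}$$
where the minimum is over couplings of $X\sim Q$ and $Y\sim P$. If $\|x-y'\|\le1$, then
$$M(y)-F_y(x)\le M(y')-F_{y'}(x)+2\|y-y'\|+\tfrac12\|y-y'\|^2.\tag{2}$$

We do not constrain the support of $Q$. When $P$ is supported on $B(C)$, the optimum is unchanged by restricting $Q$ to $B(C+1)$. Our lower bounds for such $P$ therefore apply to the ball-constrained problem of [MRR26b].

**Definition 2.1 (Query complexity).** A first-order query at $x$ returns $f(x)$ and the subgradient of least norm. Let $N_\epsilon(P)$ be the least $N$ for which some randomized algorithm, knowing $P$ and making at most $N$ such queries, outputs a point with an $\epsilon$-optimal law for every convex 1-Lipschitz $f$.

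### 2.2 Volume expansion

**Definition 2.2 (Volume expansion).** Let $\delta\in(0,1)$. A function $\varphi\in C^2(\mathbb R^k)$ is a *$\delta$-regular potential* if it is convex and 1-Lipschitz and its Hessian is $(1/\delta)$-Lipschitz. Define
$$\mathcal E_\delta(P):=\sup\Big\{J\ge1:\ \Pr_{Y\sim P}\big[\det(I+\nabla^2\varphi(Y))\ge J\big]\ge\delta\ \text{ for some $\delta$-regular }\varphi\Big\}.$$

The determinant is the Jacobian of $y\mapsto y+\nabla\varphi(y)$, a map that moves each point by at most 1. For each $\delta$-regular $\varphi$, it exceeds $\mathcal E_\delta(P)$ with probability at most $\delta$.

Along any line, $\varphi''$ is nonnegative, is $(1/\delta)$-Lipschitz, and integrates to at most 2. Thus $\varphi''\le\sqrt{2/\delta}$, and
$$\mathcal E_\delta(P)\le\big(1+\sqrt{2/\delta}\big)^k.\tag{3}$$

## 3 Lower bounds via raised tangent planes

The main result of this section applies to every base law.

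**Theorem 3.1 (Volume expansion forces queries).** Let $\delta\in(0,1)$, and let $C\ge1$ satisfy $P(B(C))\ge1-\delta/2$. If $\epsilon\le\big(\delta/(2000k^2C)\big)^3$, then
$$N_\epsilon(P)+1\ \ge\ \frac{\delta}{24}\sqrt{\mathcal E_\delta(P)}.$$

For a quadratic potential the construction can be analyzed exactly. This gives a bound that holds at constant accuracy.

**Theorem 3.2 (A bound in terms of the radius).** Suppose $P(B(R))\ge\frac12$, where $R>0$. For any $\epsilon>0$ and $\eta\in(0,1)$, with $b:=(1-\eta)/R$,
$$N_\epsilon(P)+1\ \ge\ \frac18\left(\frac{1+b}{1+16\epsilon b/\eta^2}\right)^{k/2}.$$

For example, take $P=\mathcal N(0,I_k)$, $R=\sqrt k$ and $\eta=\frac12$. Then $N_{0.01}(P)+1\ge e^{0.09\sqrt k}/9$.

Both theorems rest on two lemmas. Complete proofs are in Appendix A. The first lemma says that an algorithm cannot profit from a change in the reward that it does not see. It holds for any oracle whose answer at $x$ depends only on the reward near $x$.

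**Lemma 3.3 (Hidden gains).** Let $f_0$ be a fixed reward and $f$ a random reward, both 1-Lipschitz, with proximal values $M_0$ and $M$. Let $\gamma>0$, and suppose that:

1. for each $x$, with probability at least $1-q$, we have $f=f_0$ in a neighborhood of $x$;
2. $\Pr[M(Y)\ge M_0(Y)+\gamma]\ge p$, where $Y\sim P$ is independent of $f$.

If an $N$-query algorithm is $(p\gamma/2)$-optimal for every realization of $f$, then $N+1\ge p/(2q)$.

The second lemma builds such a pair of rewards from a potential.

**Lemma 3.4 (Raised tangent planes).** Let $\varphi$ be convex, differentiable and 1-Lipschitz, and write $D(y,z):=\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle$. For a finite set $S$ and $\Delta>0$, define
$$f_0(x):=\min_y\big\{\varphi(y)+\tfrac12\|x-y\|^2\big\},\qquad a_z(x):=\varphi(z)+\langle\nabla\varphi(z),x-z\rangle-\tfrac12\|\nabla\varphi(z)\|^2,$$
and $f:=\max\{f_0,\ \max_{z\in S}a_z+\Delta\}$. Then $f_0$ and $f$ are convex and 1-Lipschitz, and for all $y$ and all $z\in S$,
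$$M(y)\ge M_0(y)+\Delta-D(y,z).\tag{4}$$
Moreover, each $x$ equals $y+\nabla\varphi(y)$ for a unique $y$, and $f=f_0$ near $x$ unless some $z\in S$ satisfies
$$D(y,z)+\tfrac12\|\nabla\varphi(y)-\nabla\varphi(z)\|^2\le\Delta.\tag{5}$$

**Proof overview for Theorem 3.1.** Let $H=\nabla^2\varphi(y)$ and take $\Delta$ small. By (4), the plane indexed by $z$ helps the sample $y$ when $z-y$ lies in an ellipsoid defined by $H$. By (5), a query sees that plane only when $z-y$ lies in the smaller ellipsoid defined by $H+H^2$. The ratio of the two volumes is $\sqrt{\det(I+H)}$. We draw $S$ from a Poisson process with about one point per large ellipsoid, in the region where this ratio is high.

Without convexity, a simpler construction is hard for all base laws.

**Proposition 3.5 (General Lipschitz rewards).** For every $P$, an algorithm that makes $N$ value queries and is $\epsilon$-optimal for all 1-Lipschitz rewards has $N+1\ge\frac14(8\epsilon)^{-k/2}$.

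## 4 Matching algorithms via soft proximal maps

We next show that the square root in Theorem 3.1 is the right power.

**Theorem 4.1 (Alignment at the cost of volume expansion).** There is an absolute constant $c$ such that the following holds. Let $\epsilon\in(0,\frac12]$, and set
$$\ell:=\log(k/\epsilon),\qquad\delta:=(\epsilon/k)^c,\qquad\Gamma:=\tfrac12\log\mathcal E_\delta(P).$$
Let $f$ be convex and 1-Lipschitz. Given $\Gamma$ and one sample $Y\sim P$, one can compute $X$ with $\|X-Y\|\le1$ and $\mathbb E[M(Y)-F_Y(X)]\le\epsilon$ in either of two ways:

- **(a)** with $\exp\big(\Gamma+O(\sqrt{\Gamma\ell}+\ell)\big)$ value queries;
- **(b)** with $e^{O(\Gamma)}\operatorname{poly}(k,\ell)$ first-order queries and arithmetic operations.

In particular, the law of $X$ is $\epsilon$-optimal.

An upper bound on $\Gamma$ can be used in its place. We describe the main ingredients here and give the full proof in Appendix B. For a temperature $\tau>0$, define
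$$W_\tau(y):=(2\pi\tau)^{-k/2}\int e^{(F_y(x)-M(y))/\tau}\,dx,$$
and let $\pi_{\tau,y}$ be the probability density proportional to $e^{F_y/\tau}$. For a linear reward, $W_\tau=1$. In general, $W_\tau$ measures how many distinct near-maximizers compete at temperature $\tau$. The key step bounds it pointwise by the square root of a Jacobian.

**Lemma 4.2 (Competing maximizers imply volume expansion).** Let $f$ be convex and 1-Lipschitz, and let $\tau\in(0,1]$. There is a $(\tau/6k)^6$-regular potential $\varphi_\tau$ such that, for every $y$,
$$W_\tau(y)\le e\sqrt{\det(I+\nabla^2\varphi_\tau(y))}.$$

The next lemma allows one batch of queries to estimate the smoothed reward at many points at once. For a finite set $\mathcal A\subset\mathbb R^k$, let $q_{\mathcal A,\tau}$ be the density of $U+\sqrt\tau Z$, where the law of $U$ on $\mathcal A$ maximizes the mutual information $I(U;U+\sqrt\tau Z)$.

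**Lemma 4.3 (A shared proposal).** Let $\tau'\ge\tau>0$. Suppose some density $\pi$ satisfies $\mathrm{KL}(\mathcal N(x,\tau'I)\|\pi)\le\kappa\tau/\tau'$ for all $x\in\mathcal A$. Let $w_x$ be the density ratio of $\mathcal N(x,\tau I)$ to $q_{\mathcal A,\tau}$. Then for all $x\in\mathcal A$ and $t\ge0$,
$$\Pr\Big[\log w_x(x+\sqrt\tau Z)>\tfrac12\big(\sqrt{2\kappa}+2+t\big)^2\Big]\le e^{-t^2/2}.$$

Translate so that $y=0$, and write $F:=F_0$ and $F^\tau(x):=\mathbb Ef(x+\sqrt\tau Z)-\frac12\|x\|^2$.

> **Algorithm 1 (SmoothAndEliminate).**
> **Input:** value oracle for $f$, temperatures $\tau_j=(1+1/k)^{-j}$ for $0\le j\le T$, and batch size $n$.
>
> 1. Set $\alpha:=\tau_T$. Let $\mathcal A_0$ be an $(\alpha/2)$-net of $B(1)$ of size at most $(1+4/\alpha)^k$.
> 2. For each guess $\widehat M\in f(0)+\alpha\mathbb Z$ in $[f(0)-2\alpha,\ f(0)+\frac12]$, and for $j=1,\dots,T$ while $\mathcal A_{j-1}\neq\emptyset$:
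>    - Query $f$ at $n$ independent samples from $q_{\mathcal A_{j-1},\tau_j}$.
>    - Estimate $F^{\tau_j}$ on all of $\mathcal A_{j-1}$ by truncated importance sampling.
>    - Let $\mathcal A_j$ consist of the points whose estimate is at least $\widehat M-\alpha$.
> 3. Evaluate $F$ at $0$ and at one final survivor of each guess that has one. Return the best of these points.

**Proof overview for Theorem 4.1.** Convexity gives $F^\tau\ge F$, so a correct guess never eliminates the best net point. Each survivor has $F^\tau$ nearly as large as $M(0)$. This puts the Gaussian centered there within KL divergence about $\log W_\tau$ of $\pi_{\tau,0}$. By Lemma 4.3 the next round costs about $W_\tau$ queries, and by Lemma 4.2 this is typically at most $e^{\Gamma+1}$.

Algorithm 1 stores the whole net, so it saves queries but not time. For part (b) we keep a short list of tangent planes in place of the net.

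**Remark 4.4 (Score access).** For a boundedly supported base law, the score oracle yields in polynomial time a sample $Y'$ whose law is within $\delta^2/k$ of $P$ in $\mathsf W_2$ ([CCL+23], as stated in [MRR26b, Theorem A.1]). Under an optimal coupling, $\|Y-Y'\|\le\delta/k$ except with probability $\delta^2$. On that event, for each $\delta$-regular potential, the Jacobians at $Y$ and $Y'$ differ by a factor of at most $e$. Both algorithms can therefore start from $Y'$, with $\Gamma+\frac12$ in place of $\Gamma$. By (2), the additional error is $O(\delta^2)$.

### 4.1 Application: Gaussians, balls and cubes

**Corollary 4.5.** Let $k\to\infty$ and $\epsilon=\epsilon(k)\to0$. In (i) and (ii), assume also that $\log(1/\epsilon)=o(\sqrt k)$.

- **(i)** For fixed $\sigma>0$, $\log N_\epsilon(\mathcal N(0,\sigma^2I))=(1+o(1))\sqrt k/(2\sigma)$. The upper bound holds uniformly for all laws $P_0*\mathcal N(0,\sigma^2I)$.
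- **(ii)** If $P$ is uniform on $B(R)$ with $1\le R\le\sqrt k$, then $\log N_\epsilon(P)=(\frac12+o(1))\,k\log(1+1/R)$.
- **(iii)** If $P$ is uniform on $[-1,1]^k$ and $\epsilon=k^{-a}$ for a fixed $a\ge11$, then $\log N_\epsilon(P)=\Theta(k^{2/3})$.
- **(iv)** $\log\sup_PN_\epsilon(P)=(\frac12+o(1))\,k\log(1/\epsilon)$.

In each case, a running time polynomial in the stated upper bound is achievable.

The proof is in Appendix C. In the original units, the exponent in (i) is $L\sqrt k/(4\lambda\sigma)$. Thus a diffusion model stopped at a fixed noise level can be aligned to convex rewards of full rank in subexponential time, whatever its data distribution, when $L/\lambda$ is fixed.

## 5 Conclusion

For convex rewards, the query cost of Wasserstein alignment is the square root of the volume expansion of the base law. Rank alone does not determine it. The Gaussian and the cube have comparable covariances, yet their exponents have different orders.

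The general upper and lower bounds evaluate $\mathcal E_\delta$ at polynomially related values of $\delta$. They agree to first order when $\log\mathcal E_\delta$ is insensitive to that change and dominates $\ell$. Our upper bounds do not cover an active constraint on the support of $Q$, and the exponent in our running time is far from $\frac12$. We leave open whether time $\mathcal E^{1/2+o(1)}$ is achievable.

## Appendix A: Proofs for Section 3

### A.1 Proofs of the main lemmas

**Proof of Lemma 3.3.** Run the algorithm on $f_0$. Its queries and its output form at most $N+1$ points, which are independent of $f$. With probability at least $1-(N+1)q$, we have $f=f_0$ near all of them. In that case, the run on $f$ with the same randomness is identical. So the output $X$ of the run on $f$ satisfies $\Pr[f(X)\ne f_0(X)]\le(N+1)q$.

Now fix $f$ and consider any coupling in (1). The integrand is nonnegative. When $f(X)=f_0(X)$, it is at least $M(Y)-M_0(Y)$. The suboptimality is therefore at least
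$$\gamma\Big(\Pr[M(Y)\ge M_0(Y)+\gamma\mid f]-\Pr[f(X)\ne f_0(X)\mid f]\Big).$$
Averaging over $f$ gives $p\gamma/2\ge\gamma(p-(N+1)q)$. ∎

**Proof of Lemma 3.4.** The Moreau envelope $f_0$ is convex and 1-Lipschitz, and so is each $a_z$. Hence so is $f$. The minimizer defining $f_0(x)$ is the unique $y$ with $x=y+\nabla\varphi(y)$, so $f_0(x)=\varphi(y)+\frac12\|\nabla\varphi(y)\|^2$. Substituting,
$$f_0(x)-a_z(x)=D(y,z)+\tfrac12\|\nabla\varphi(y)-\nabla\varphi(z)\|^2.$$
Since $S$ is finite, the last claim follows by continuity.

The definition of $f_0$ gives $M_0\le\varphi$. For any $y$,
$$\max_x\big\{a_z(x)-\tfrac12\|x-y\|^2\big\}=a_z(y)+\tfrac12\|\nabla\varphi(z)\|^2=\varphi(y)-D(y,z).$$
Together these prove (4). ∎

### A.2 Proof of Theorem 3.1

Let $\varphi_1$ be $\delta$-regular with $\Pr[\det(I+\nabla^2\varphi_1(Y))\ge J]\ge\delta$. It suffices to prove $N_\epsilon(P)+1\ge\delta\sqrt J/24$.

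**Adding curvature.** Set
$$\varphi(y):=\Big(1-\frac1{2k}\Big)\varphi_1(y)+\frac1{2k}\sqrt{C^2+\|y\|^2},\qquad H:=\nabla^2\varphi.$$
The square root has Hessian at least $I/(12C)$ on $B(2C)$, and its third derivative has norm at most 6 everywhere. So $\varphi$ is convex and 1-Lipschitz, $H$ is $(4/\delta)$-Lipschitz, and $H\succeq\mu I$ on $B(2C)$, where $\mu:=1/(24kC)$.

Since $(1-\frac1{2k})^k\ge\frac12$, the compact set
$$G:=\{y\in B(C):\det(I+H(y))\ge J/2\}$$
has $P(G)\ge\delta/2$. Put
$$\beta:=\frac1{10k},\quad\zeta:=\frac{\beta\mu\delta}4,\quad s:=\frac{\mu\zeta^2}4,\quad\Delta:=(1+2\beta)s,\quad\gamma:=\beta s.$$

Suppose $y\in B(2C)$ and $v:=z-y$ has norm at most $\zeta$. On the segment from $y$ to $z$, the Hessian is within $\beta\mu$ of $H(y)\succeq\mu I$. Integrating along the segment gives
$$\begin{gathered}(1-\beta)H(y)\preceq H(z)\preceq(1+\beta)H(y),\\ \big|D(y,z)-\tfrac12v^\top H(y)v\big|\le\tfrac\beta2v^\top H(y)v,\qquad\|\nabla\varphi(z)-\nabla\varphi(y)\|\ge(1-\beta)\|H(y)v\|.\end{gathered}\tag{6}$$

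**The random reward.** Let $S$ be a Poisson process on $G':=G+B(\zeta)$ with intensity
$$\frac{\sqrt{\det H(z)}}{\omega_k(2s)^{k/2}},$$
and define $f_0$ and $f$ by Lemma 3.4.

**The gain.** For $y\in G$, the ellipsoid $\{z:\frac12(z-y)^\top H(y)(z-y)\le s\}$ lies within distance $\zeta$ of $y$. By (6), its expected number of points is at least $(1-\beta)^{k/2}\ge0.9$. So it meets $S$ with probability at least $\frac12$. Every $z$ in it has $D(y,z)\le(1+\beta)s$. By (4), condition 2 of Lemma 3.3 holds with $p=\delta/4$.

**Visibility.** Fix $x=y+\nabla\varphi(y)$, and suppose $z\in G'$ satisfies (5). The convex function $D(\cdot,z)$ vanishes at $z$. It is at least $\mu\zeta^2/2>\Delta$ on the sphere of radius $\zeta$ about $z$. Hence $\|y-z\|<\zeta$. In particular $y\in B(2C)$, so (6) applies and gives
$$\tfrac12(z-y)^\top\big(H(y)+H(y)^2\big)(z-y)\le\Delta/(1-\beta)^2.$$
Also, $y$ is within $2\zeta$ of $G$, so $\det(I+H(y))\ge(1-2\beta)^kJ/2\ge0.4J$.

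Multiply the volume of this ellipsoid by the bound on the intensity from (6). The expected number of $z\in S$ satisfying (5) is then at most
$$\left(\frac{(1+\beta)(1+2\beta)}{(1-\beta)^2}\right)^{k/2}\frac1{\sqrt{\det(I+H(y))}}\le\frac{1.3}{\sqrt{0.4J}}\le\frac3{\sqrt J}.$$
If no $z\in G'$ satisfies (5), this number is zero. So condition 1 holds with $q=3/\sqrt J$.

Finally, $p\gamma/2=(\delta/(1920k^2C))^3\ge\epsilon$. Lemma 3.3 gives $N_\epsilon(P)+1\ge\delta\sqrt J/24$. ∎

### A.3 Proofs of Theorem 3.2 and Proposition 3.5

**Proof of Theorem 3.2.** Let $\varphi(y)=b\|y\|^2/2$ on $B(1/b)$ and $\varphi(y)=\|y\|-1/(2b)$ outside it. Set $t:=\eta/b$, $\gamma:=8\epsilon$ and $\Delta:=bt^2/2+\gamma$. Let $S$ be a Poisson process on $B(1/b)$ with intensity $1/(\omega_kt^k)$, and apply Lemma 3.4.

If $\|y\|\le R$, the ball of radius $t$ about $y$ lies in $B(1/b)$ and meets $S$ with probability $1-1/e$. Its points have $D(y,z)\le bt^2/2$. By (4), we may take $p=\frac14$.

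For arbitrary $y$, let $\bar y$ be its projection onto $B(1/b)$, so that $\nabla\varphi(y)=b\bar y$. Since $\varphi$ is convex with $b$-Lipschitz gradient, every $z\in B(1/b)$ has
$$D(y,z)\ge\frac{\|\nabla\varphi(y)-\nabla\varphi(z)\|^2}{2b}=\frac b2\|\bar y-z\|^2.$$
Thus (5) forces $b(1+b)\|\bar y-z\|^2\le2\Delta$, and we may take
$$q=\left(\frac{2\Delta}{b(1+b)t^2}\right)^{k/2}=\left(\frac{1+16\epsilon b/\eta^2}{1+b}\right)^{k/2}.$$
Since $p\gamma/2=\epsilon$, Lemma 3.3 gives the result. ∎

**Proof of Proposition 3.5.** Let $\gamma:=4\epsilon$. Let $S$ be a homogeneous Poisson process on $\mathbb R^k$ with one expected point per ball of radius $\sqrt{2\gamma}$. Take $f_0=0$ and $f(x)=\max\{0,\,2\gamma-\operatorname{dist}(x,S)\}$.

A point of $S$ within $\sqrt{2\gamma}$ of $y$ gives $M(y)\ge\gamma$, so we may take $p=\frac12$. The rewards agree near $x$ unless $\operatorname{dist}(x,S)\le2\gamma$, so we may take $q=(2\gamma)^{k/2}$. Apply Lemma 3.3. ∎

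## Appendix B: Proofs for Section 4

### B.1 Proofs of the main lemmas

**Proof of Lemma 4.2.** For $\theta\in(0,1]$, define the soft proximal value
$$M_\theta(y):=\theta\log\mathbb E\,e^{f(y+\sqrt\theta Z)/\theta}=M(y)+\theta\log W_\theta(y).$$
The first expression shows that $M_\theta$ is 1-Lipschitz and, by Hölder's inequality, convex.

Let $X\sim\pi_{\theta,y}$, and let $\operatorname{Ent}$ denote differential entropy. Differentiating
$$M_\theta(y)=\theta\log\int e^{F_y/\theta}-\frac{k\theta}2\log(2\pi\theta)$$
gives
$$\partial_\theta M_\theta=\operatorname{Ent}(X)-\frac k2\log(2\pi e\theta),\qquad I+\nabla^2M_\theta=\frac{\operatorname{Cov}(X)}\theta,\qquad\nabla^3M_\theta=\frac{\mathbb E(X-\mathbb EX)^{\otimes3}}{\theta^2}.$$
A Gaussian maximizes entropy for a given covariance, so
$$\partial_\theta M_\theta(y)\le\tfrac12\log\det(I+\nabla^2M_\theta(y)).\tag{7}$$

Next let $\nu:=(\mathbb E\|X-y\|^4)^{1/4}$. Integrate by parts against the vector field $\|x-y\|^2(x-y)$, using $\|\nabla f\|\le1$ almost everywhere. This gives $\nu^4\le\nu^3+\theta(k+2)\nu^2$, so $\nu\le3\sqrt k$. It follows that
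$$\|\nabla^3M_\theta\|\le8\nu^3/\theta^2\le216k^{3/2}/\theta^2.$$
It also follows that $\operatorname{Ent}(X)\le\frac k2\log(18\pi e)$, and therefore
$$M_\theta(y)=\mathbb EF_y(X)+\theta\operatorname{Ent}(X)-\frac{k\theta}2\log(2\pi\theta)\le M(y)+\frac{k\theta}2\log\frac{9e}\theta\le M(y)+3k\sqrt\theta.\tag{8}$$

Set $\theta_0:=(\tau/3k)^2$ and
$$\varphi_\tau:=\frac1\tau\int_{\theta_0}^\tau M_\theta\,d\theta.$$
This function is convex and 1-Lipschitz. Its Hessian has Lipschitz constant at most $216k^{3/2}/\theta_0^2\le(6k/\tau)^6$. By (7) and (8),
$$\log W_\tau=\frac{M_\tau-M}\tau\le1+\frac1{2\tau}\int_{\theta_0}^\tau\log\det(I+\nabla^2M_\theta)\,d\theta\le1+\frac12\log\det(I+\nabla^2\varphi_\tau).$$
The last step uses the concavity of $\log\det$, with the remaining weight $\theta_0/\tau$ placed on the identity matrix. ∎

**Proof of Lemma 4.3.** We use three published facts.

1. For fixed $U$, the information $I(U;U+\sqrt\tau Z)$ is a concave function of $1/\tau$ that vanishes at $0$ [GSV05].
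2. The information-maximizing output law satisfies $\mathrm{KL}(\mathcal N(x,\tau I)\|q_{\mathcal A,\tau})\le\max_UI(U;U+\sqrt\tau Z)$ for every $x\in\mathcal A$ [Kem74].
3. If $\Phi$ is the standard normal distribution function, then $K\mapsto\Phi^{-1}(\Pr[Z\in K])$ is concave under Minkowski combinations of convex sets [Ehr83].

For any $U$ on $\mathcal A$,
$$I(U;U+\sqrt{\tau'}Z)\le\mathbb E_U\,\mathrm{KL}(\mathcal N(U,\tau'I)\|\pi)\le\kappa\tau/\tau'.$$
Facts 1 and 2 then give $\mathrm{KL}(\mathcal N(x,\tau I)\|q_{\mathcal A,\tau})\le\kappa$ for all $x\in\mathcal A$.

Fix $x$ and let $\psi(z):=-\log w_x(x+\sqrt\tau z)$. This is a log-sum-exp of affine functions, so it is convex. It satisfies $\mathbb Ee^{\psi(Z)}=1$ and $\mathbb E\psi(Z)\ge-\kappa$.

Let $h(a)$ be the $\Phi(a)$-quantile of $\psi(Z)$. Then $h$ is nondecreasing, and $h(\xi)$ has the law of $\psi(Z)$ when $\xi\sim\mathcal N(0,1)$. Fact 3, applied to the sublevel sets of $\psi$, shows that $h$ is convex. Bounding $h$ below by its tangent at a point $a$ of differentiability gives
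$$1=\mathbb Ee^{h(\xi)}\ge\exp\big(h(a)-ah'(a)+\tfrac12h'(a)^2\big).$$
For $V(a):=a^2/2-h(a)$, this says $V\ge(V')^2/2$. Hence $V\ge0$ and $\sqrt{2V}$ is 1-Lipschitz.

Since $\mathbb E[2V(\xi)]\le1+2\kappa$, we get
$$\sqrt{2V(0)}\le\sqrt{1+2\kappa}+\mathbb E|\xi|\le\sqrt{2\kappa}+2.$$
Thus $-h(-t)\le V(-t)\le\frac12(\sqrt{2\kappa}+2+t)^2$. Finally, $\Pr[\psi(Z)<h(-t)]\le\Phi(-t)\le e^{-t^2/2}$. ∎

### B.2 Proof of Theorem 4.1

Put $\epsilon_0:=\epsilon/6$ and $m:=\Gamma+1$. By (3), $m=O(k\log(1/\delta))$. The two parts use different temperature schedules:

- In (a), $\tau_j=(1+1/k)^{-j}$, and $T$ is the first index with $\tau_T\le\epsilon_0^2/k$.
- In (b), $\tau_j=4^{-j}$, and $T$ is the first index with $2m\tau_T\le\epsilon_0$.

In both cases, $T$ and $1/\tau_T$ are bounded by fixed polynomials in $k/\epsilon$ and $\log(1/\delta)$. For a large enough constant $c$, we therefore have $\delta\le(\tau_T/6k)^6$ and $(T+1)\delta\le\epsilon_0$. By Lemma 4.2 and a union bound, with probability at least $1-\epsilon_0$ over $Y$,
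$$W_{\tau_j}(Y)\le e^m\qquad\text{for all }0\le j\le T.\tag{9}$$

Fix a sample satisfying (9), translate it to $0$, and abbreviate $M:=M(0)$ and $W_\tau:=W_\tau(0)$. We show that each algorithm finds $x\in B(1)$ with $F(x)\ge M-5\epsilon_0$, with probability at least $1-\epsilon_0$. Both algorithms compare their answer with the sample itself, so their loss never exceeds $\frac12$. The expected loss is then at most $5\epsilon_0+\frac12\cdot2\epsilon_0=\epsilon$.

#### Part (a)

Run Algorithm 1 with
$$\kappa:=(1+1/k)(m+4),\qquad t:=\sqrt{2\log(16k/\alpha^2)},\qquad K:=\exp\big(\tfrac12(\sqrt{2\kappa}+2+t)^2\big),$$
and $n:=\lceil32kK\alpha^{-2}\log(2T|\mathcal A_0|/\epsilon_0)\rceil$. Let $\bar f:=f-f(0)$. Given the samples $X_1,\dots,X_n$ of round $j$, the estimate of $F^{\tau_j}(x)$ is
$$f(0)-\frac12\|x\|^2+\frac1n\sum_{i=1}^nw_x(X_i)\,\bar f(X_i)\,\mathbf 1\big\{w_x(X_i)\le K,\ |\bar f(X_i)|\le6k/\alpha\big\}.$$

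**One round.** Suppose that some density $\pi$ satisfies
$$\mathrm{KL}(\mathcal N(x,\tau_{j-1}I)\|\pi)\le m+4\qquad\text{for all }x\in\mathcal A_{j-1}.\tag{10}$$
Under $\mathcal N(x,\tau_jI)$, we have $\mathbb E\bar f^2\le1+k\le2k$. By Lemma 4.3 and Markov's inequality, the indicator vanishes with probability at most $\alpha^2/(8k)$ under this law. By Cauchy–Schwarz, the bias is at most $\alpha/2$.

Each summand has second moment at most $2kK$ and magnitude at most $6kK/\alpha$. Bernstein's inequality bounds the probability of a deviation above $\alpha/2$ by $2\exp(-n\alpha^2/(32kK))$. So all estimates in the round are within $\alpha$ of the truth, except with probability $\epsilon_0/T$.

**Induction.** Consider a guess with $M-2\alpha\le\widehat M\le M-\alpha$. Condition (10) holds for $j=1$ with $\pi=\mathcal N(0,I)$. If round $j$ is accurate, every $x\in\mathcal A_j$ has $F^{\tau_j}(x)\ge M-4\alpha$. Direct calculation gives
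$$\mathrm{KL}(\mathcal N(x,\tau I)\|\pi_{\tau,0})=\log W_\tau+\frac{M-F^\tau(x)}\tau.$$
Together with (9) and $\alpha\le\tau_j$, this proves (10) for the next round.

Since $F$ is 2-Lipschitz on $B(1)$, some $x^\circ\in\mathcal A_0$ has $F(x^\circ)\ge M-\alpha$. By Jensen's inequality, $F^{\tau_j}(x^\circ)\ge F(x^\circ)\ge\widehat M$, so $x^\circ$ survives every accurate round. Thus, with probability at least $1-\epsilon_0$, the set $\mathcal A_T$ is nonempty and each of its points satisfies
$$F(x)\ge F^{\tau_T}(x)-\sqrt{k\tau_T}\ge M-5\epsilon_0.$$

**Cost.** There are $O(1/\alpha)$ guesses, so the number of queries is $K\operatorname{poly}(k/\epsilon)$. By (3), $\kappa=\Gamma+O(\ell)$. Hence $\log K=\Gamma+O(\sqrt{\Gamma\ell}+\ell)$.

#### Part (b)

A query at $x$ returns a subgradient $g\in B(1)$. We call $g$ a *candidate* and assign it the *value* $v:=f(x)-\langle g,x\rangle+\frac12\|g\|^2$. The subgradient inequality gives
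$$F(z)\ge v-\tfrac12\|z-g\|^2\qquad\text{for all }z.\tag{11}$$
In particular, $v\le F(g)\le M$.

**The algorithm.** Start with the list $\{0\}$. For $\tau=\tau_0,\dots,\tau_T$, do the following.

1. For each $z$ in the list, query $\lceil4e^{1296m}\log((T+1)/\epsilon_0)\rceil$ independent points from $\mathcal N(z,\tau I/4)$.
2. Scan the resulting candidates in decreasing order of value. Keep a candidate if it is more than $7\sqrt{\tau m}$ from all those kept so far. Stop once $n_0:=\lceil3e^{3m}\rceil$ are kept.
3. Replace the list by the kept candidates.

Return the better of $0$ and the first entry of the final list. The cost is $e^{O(m)}\operatorname{poly}(k,\ell)$.

Call a candidate *strong* at temperature $\tau$ if its value is at least $M-2\tau m$.

**Fewer than $n_0$ strong candidates are kept.** Otherwise, take $n_0$ of them. A Gaussian with covariance $\tau I$ centered at one of them leaves its Voronoi cell with probability at most $n_0e^{-49m/8}\le\frac12$. Integrating (11) over the cells gives $W_\tau\ge e^{-2m}n_0/2>e^m$. This contradicts (9).

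**Queries near a maximizer give strong candidates.** Let $x^\star$ maximize $F$. Since $f$ is convex, every subgradient $g$ at $x^\star$ satisfies $F(g)\ge M+\frac12\|g-x^\star\|^2$, and so equals $x^\star$. Therefore
$$u(h):=f(x^\star+h)-f(x^\star)-\langle x^\star,h\rangle$$
is convex and nonnegative. We have $W_\tau=\mathbb Ee^{u(\sqrt\tau Z)/\tau}$, so Jensen's inequality gives $\mathbb Eu(\sqrt\tau Z)\le\tau m$. For $h\sim\mathcal N(0,\tau I/4)$, it follows that $u(2h)\le2\tau m$ with probability at least $\frac12$.

A query at $x^\star+h$ returns $g=x^\star+a$ with $a\in\partial u(h)$. Its value is
$$v=M+u(h)-\langle a,h\rangle+\tfrac12\|a\|^2\ \ge\ M-u(2h)+\tfrac12\|a\|^2,$$
because $\langle a,h\rangle\le u(2h)-u(h)$. When $u(2h)\le2\tau m$, the candidate is strong, and $v\le M$ forces $\|g-x^\star\|\le2\sqrt{\tau m}$. Call such a query *successful*.

**Induction.** Suppose the list contains a point $z$ with $\|z-x^\star\|\le18\sqrt{\tau m}$. This holds at the start. By Cauchy–Schwarz, a query from $\mathcal N(z,\tau I/4)$ is successful with probability at least
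$$\tfrac14e^{-4\|z-x^\star\|^2/\tau}\ge\tfrac14e^{-1296m}.$$
So the round contains a successful query except with probability $\epsilon_0/(T+1)$.

The scan reaches the resulting candidate, since fewer than $n_0$ strong candidates are kept. That candidate is either kept or lies within $7\sqrt{\tau m}$ of a kept one. The new list therefore has a point within $9\sqrt{\tau m}=18\sqrt{(\tau/4)m}$ of $x^\star$, which continues the induction.

After the last round, the first entry of the list is strong. By (11), its objective is at least $M-2m\tau_T\ge M-\epsilon_0$. ∎

## Appendix C: Proof of Corollary 4.5

For a regular potential $\varphi$, the map $y\mapsto y+\nabla\varphi(y)$ is injective and moves points by at most 1. If $Y$ is uniform on a convex body $K$, a change of variables gives
$$\mathbb E\det(I+\nabla^2\varphi(Y))\le\frac{\operatorname{vol}(K+B(1))}{\operatorname{vol}(K)}.\tag{12}$$
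Suppose $P$ is a mixture of uniform laws on balls, with weight at least $1-\delta/2$ on radii at least $R$. Then (12) and Markov's inequality give
$$\mathcal E_\delta(P)\le(2/\delta)(1+1/R)^k.\tag{13}$$

**(i) and (ii).** The lower bounds follow from Theorem 3.2 with $\eta=\epsilon^{1/3}$. For the Gaussian we take $R=\sigma\sqrt k$, since the median of $\chi_k^2$ is below $k$. The upper bound in (ii) follows from (13) and Theorem 4.1.

For the upper bound in (i), recall that $Z$ has the law of $\chi_{k+2}U$, where $U$ is independent and uniform on $B(1)$. Thus $P_0*\mathcal N(0,\sigma^2I)$ is a mixture of uniform laws on balls. By Gaussian concentration, (13) applies with
$$R=\sigma\big(\sqrt k-\sqrt{2\log(2/\delta)}\big)=(1-o(1))\sigma\sqrt k.$$
Hence $\Gamma\le(1+o(1))\sqrt k/(2\sigma)$. The error term in Theorem 4.1 is $o(\sqrt k)$.

**(iii).** For $K=[-1,1]^k$ and $s=k^{2/3}$,
$$\operatorname{vol}(K+B(1))\le e^s\int e^{-s\operatorname{dist}(x,K)^2}dx=e^s\big(2+\sqrt{\pi/s}\big)^k\le2^ke^{2k^{2/3}}.$$
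With (12), Markov's inequality and Theorem 4.1, this gives the upper bound.

For the lower bound, fix a smooth convex function $u_0$ with $u_0=0$ on $(-\infty,-2]$ and $u_0'=1$ on $[-1,\infty)$. Put
$$w:=k^{-1/3},\qquad u(t):=w\,u_0\Big(\frac{t-1}w\Big),\qquad\varphi(y):=\Big(1+\sum_iu(y_i)^2\Big)^{1/2}.$$
Since $u$ is nonnegative, convex and 1-Lipschitz, $\varphi$ is convex and 1-Lipschitz. By the chain rule, its third derivative has norm $O(w^{-2})$. So $\varphi$ is $(1/k)$-regular for large $k$.

With probability tending to 1, at most $2kw$ coordinates of $Y$ exceed $1-2w$, and at least $kw/4$ exceed $1-w$. On this event, $\varphi(Y)^2\le1+8kw^3=9$. We also have
$$\nabla^2\varphi=\frac{\operatorname{diag}\big(u'(y_i)^2+u(y_i)u''(y_i)\big)-\nabla\varphi\nabla\varphi^\top}{\varphi}.$$
By interlacing, at least $kw/4-1$ eigenvalues of $\nabla^2\varphi(Y)$ are at least $\frac13$. Thus $\mathcal E_{1/k}(P)\ge(4/3)^{k^{2/3}/4-1}$. For large $k$, Theorem 3.1 applies with $\delta=1/k$ and $C=\sqrt k$, because $\epsilon\le k^{-11}$.

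**(iv).** For $P=\delta_0$, let $R\to0$ in Theorem 3.2 with $\eta=\frac12$. This gives $N_\epsilon(\delta_0)+1\ge\frac18(64\epsilon)^{-k/2}$.

For arbitrary $P$, add to $Y$ an independent uniform point of $B(\epsilon/4)$, and apply Theorem 4.1 to the resulting law with accuracy $\epsilon/4$. By (13), $\Gamma\le\frac k2\log(1+4/\epsilon)+O(\ell)$. By (2), the output is $\epsilon$-optimal for $P$.

In all four cases, the claim about running time follows from Theorem 4.1(b). ∎
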